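# Event-triggered super-twisting: The worst-case relative threshold at high gain is $m^{-1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event-triggered distributed differentiator of Aldana-López et al. (2026). In it, a link transmits when an output has moved by $\delta$ plus $\sigma$ times the last transmitted disagreement. We ask how large $\sigma$ can be while the two consensus errors remain of order $\delta$ and $\sqrt\delta$. When the gain $k_0$ is taken large after the gain $k_1$, the worst-case answer over connected graphs with at most $m$ edges is $m^{-1/4}$, up to a factor $O((\log\log m)^{3/4})$. In the same regime, every $\sigma<\sqrt2-1$ works on every tree. The upper bound comes from explicit graphs on which admissible signals sustain an error independent of $\delta$, and cause divergence if the protocol has no leakage term. A second construction, without a size bound, needs no high gain. Given $\sigma,\kappa>0$, one graph defeats all gains with $k_0^2\ge\kappa k_1$, even though all agents measure the same signal.

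## 1. Introduction

In distributed differentiation, a network of agents estimates the average of their local signals and its derivative. The protocols EDCHO and REDCHO (Aldana-López et al., 2021, 2022) do this exactly. At first order, they place the nonlinearities of the super-twisting algorithm (Levant, 1998) on the edges of the graph. Aldana-López et al. (2026) proved global convergence in this case, using a Lyapunov function built from a convex potential and its conjugate. Aldana-López (2026) extended the construction to arbitrary order under continuous communication.

The first of the 2026 papers also proposes an event-triggered implementation. Its threshold has a relative part, with coefficient $\sigma$, which saves transmissions while the agents disagree. Relative thresholds are standard in event-triggered control (Tabuada, 2007). For linear average consensus they can be tuned from local information alone (Dimarogonas et al., 2012; Nowzari and Cortés, 2016). For the differentiator, the existing proof covers only a range of $\sigma$ that shrinks to zero as $k_0$ grows, as explained in Section 6. To our knowledge, it was not known whether any dependence on the gains or on the network is necessary.

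In this work, we show that at high gain the dependence on $k_0$ can be removed, but the dependence on the network cannot. We construct graphs with $m$ edges on which a threshold $\sigma=m^{-1/4+o(1)}$ fails for every $k_1$ and all large $k_0$. A Lyapunov argument then shows that the exponent $1/4$ is sharp in this regime. A variant of the construction shows that no fixed choice of $k_0,k_1,\sigma>0$ works on all graphs, even for identical signals. The counterexamples follow the actual trigger rule. We choose only the graph, the signals and the initial condition.

### 1.1 Notation

We write $\lceil a\rfloor^\alpha=|a|^\alpha\operatorname{sign}(a)$, applied to vectors entrywise, with $\operatorname{sign}(0)=0$. The maximum norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $\ell^p$ norm. A graph $\mathcal G$ is simple, undirected and connected, with $N\ge2$ nodes, $m$ edges and algebraic connectivity $\lambda_{\mathcal G}$. Its incidence matrix $D$ has columns $d_e$, where $d_e^\top x=x_i-x_j$ if $e$ is oriented $i\to j$. Finally, $P$ is the orthogonal projection onto $\mathcal X=\{x\in\mathbb R^N:\sum_ix_i=0\}$.

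## 2. Event-Triggered Distributed Differentiation

Agent $i$ measures a twice differentiable signal $s_i$, and $\bar s$ is the average of these signals. Let $L>0$ and $\gamma\ge0$. The following assumption and protocol are those of Aldana-López et al. (2026).

**Assumption 1.** For all $t\ge0$, $\|P(\ddot s+2\gamma\dot s+\gamma^2s)\|\le L/\sqrt N$.

For an edge $\{i,j\}$ whose latest event occurred at time $\tau$, let $z_{ij}=\hat s_{i,0}(\tau)-\hat s_{j,0}(\tau)$. With gains $k_0,k_1>0$, the protocol is

$$
\begin{aligned}
\dot\eta_{i,0}&=k_0\sqrt L\sum_{j\sim i}\lceil z_{ij}\rfloor^{1/2}+\eta_{i,1}-\gamma\eta_{i,0},&\hat s_{i,0}&=s_i-\eta_{i,0},\\
\dot\eta_{i,1}&=k_1L\sum_{j\sim i}\operatorname{sign}(z_{ij})-\gamma\eta_{i,1},&\hat s_{i,1}&=\dot s_i-\eta_{i,1}+\gamma\eta_{i,0}.
\end{aligned}\tag{1}
$$

Every edge has an event at time $0$. Its next event occurs as soon as

$$
\max_{l\in\{i,j\}}|\hat s_{l,0}(t)-\hat s_{l,0}(\tau)|\ge\delta+\sigma|z_{ij}|,\tag{2}
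$$

where $\delta>0$. The outputs are Lipschitz on bounded time intervals, so events do not accumulate and solutions exist for all time. Let $E_\mu(t)$ be the maximum of $|\hat s_{i,\mu}(t)-\hat s_{j,\mu}(t)|$ over the edges.

We call the protocol **accurate** if there are constants $c_0,c_1$ such that

$$
\limsup_{t\to\infty}E_0(t)\le c_0\delta,\qquad\limsup_{t\to\infty}E_1(t)\le c_1\sqrt\delta
$$

for all $\delta>0$, all initial conditions and all signals satisfying Assumption 1. We say that it **fails** if both of the following hold, with signals satisfying Assumption 1:

- **(a)** For every $\gamma\ge0$ there is $E>0$ such that, for each sufficiently small $\delta$, some signals and initial condition give $E_0(t),E_1(t)\ge E$ for all $t$.
- **(b)** For $\gamma=0$ and each $\delta>0$, some signals and initial condition give $E_0(t),E_1(t)\to\infty$.

The main results are two counterexamples and a matching guarantee.

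**Theorem 1.** For every power of two $n\ge2^{10}$, there are a graph $\mathcal G_n$ with $O(n^4(\log\log n)^3)$ edges and a constant $C_n$ such that the protocol fails whenever $\sigma\ge64/n$ and $k_0\ge C_n(1+k_1)$.

**Theorem 2.** For every $\sigma>0$ and $\kappa>0$, there is a graph on which the protocol fails whenever $k_0^2\ge\kappa k_1$, with signals satisfying $s_1=\dots=s_N$.

**Theorem 3.** Let $0<\sigma<1/2$, $\nu=\sigma^2/(1-2\sigma)$ and $\vartheta=1/(k_1\sqrt{\lambda_{\mathcal G}})$. Suppose that either

$$
(2m\nu^2)^{1/3}+\vartheta<1,\qquad\text{or}\qquad\mathcal G\text{ is a tree and }\nu+\vartheta<1.
$$

Then the protocol is accurate for all sufficiently large $k_0$.

Let $\sigma^*(\mathcal G)$ be the supremum of those $\sigma$ for which, for some $k_1$, the protocol is accurate for all sufficiently large $k_0$.

**Corollary 4.** Every tree has $\sigma^*\ge\sqrt2-1$. Moreover, there is an absolute constant $C$ such that, for all large $m$,

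$$
\frac1{2+(2m)^{1/4}}\ \le\ \min_{\mathcal G\text{ with at most }m\text{ edges}}\sigma^*(\mathcal G)\ \le\ C\,\frac{(\log\log m)^{3/4}}{m^{1/4}}.
$$

The proofs use a normalized error system. It is convenient to allow positive weights $K=\operatorname{diag}(K_e)$ on the terms of both sums in (1), so that the original protocol has $K=I$. For a scale $\Lambda>0$, put

$$
x=\frac{P\hat s_0}{L\Lambda^2},\qquad y=\frac{P(\dot s+\gamma s-\eta_1)}{k_0L\Lambda},\qquad c=\frac{\sum_i\hat s_{i,0}}{NL\Lambda^2},\qquad g=\frac{P(\ddot s+2\gamma\dot s+\gamma^2s)}{k_1L}.
$$

Also put $\varepsilon=k_1/k_0^2$, $\tilde\gamma=\gamma\Lambda/k_0$ and $\tilde\delta=\delta/(L\Lambda^2)$. In the time variable $k_0t/\Lambda$,

$$
\dot x=y-DK\lceil\hat w\rfloor^{1/2}-\tilde\gamma x,\qquad
\dot y=-\varepsilon\,(DK\operatorname{sign}\hat w-g)-\tilde\gamma y.\tag{3}
$$

Here $\hat w_e$ is the latest sample of $w_e=d_e^\top x$. Edge $e$ is sampled again when $x_l+c$ has moved by $\tilde\delta+\sigma|\hat w_e|$ at one of its endpoints $l$. The errors are

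$$
E_0=L\Lambda^2\|D^\top x\|,\qquad E_1=k_0L\Lambda\|D^\top(y-\tilde\gamma x)\|.\tag{4}
$$

Assumption 1 says that $\|g\|\le1/(k_1\sqrt N)$, and it does not restrict $c$.

Conversely, any smooth $c$, any continuous $\mathcal X$-valued $g$ within this bound, and any initial $x,y\in\mathcal X$ can be realized. Take $\bar s=L\Lambda^2c$, obtain $Ps$ from the equation defining $g$ with zero initial data, and initialize $\eta_0,\eta_1$ suitably in $\mathcal X$. If $g\equiv0$, all the signals coincide.

## 3. Abstract Pump

We first reduce failure to a finite list of static conditions. Fix an edge $*$ whose removal leaves the graph connected. Let $F(x)=DK\lceil D^\top x\rfloor^{1/2}$, and let $F^\circ$ be the same map with $*$ removed. Given $\bar x\in\mathcal X$, put $\bar y=F(\bar x)$ and $u=d_*^\top\bar x$. For $u'>0$, Lemma 9 in the Appendix gives a unique $X(u')\in\mathcal X$ with

$$
F^\circ(X(u'))+K_*\sqrt{u'}\,d_*=\bar y.
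$$

This is where $x$ settles if $y=\bar y$, $\tilde\gamma=0$, edge $*$ holds the sample $u'$, and all other edges are sampled continuously.

Consider a cyclic list $u_1,\dots,u_p>0$, with index $0$ identified with $p$. Put $x^j=X(u_j)$ and $S_j=DK\operatorname{sign}(D^\top x^j)$.

**Assumption 2.** The following properties hold.

- **i)** $u>1600$, and $|d_e^\top\bar x|<u/8$ for all $e\ne*$.
- **ii)** $\|x^j-\bar x\|<11$ for all $j$.
- **iii)** Each $u_j$ lies strictly between $u$ and $d_*^\top x^{j-1}$.
- **iv)** There is a probability vector $\pi$ with $\sum_j\pi_jS_j=0$, such that $D^\top x^j$ has no zero entry when $\pi_j>0$.

We call such data a *pump*. Conditions i) and ii) let the common signal refresh every edge except $*$. Condition iii) lets edge $*$ capture the next sample on the list. Condition iv) makes the integral action cancel over one pass through the list.

**Proposition 5.** For every pump there is $\varepsilon_0>0$ such that the weighted protocol fails whenever $\sigma u\ge120$ and one of the following holds:

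- **(A)** $\varepsilon(1+k_1)\le\varepsilon_0$.
- **(B)** $\varepsilon\le\varepsilon_0$, and the vectors $S_j$ with $\pi_j>0$ span $\mathcal X$. In this case the signals can be taken identical.

The proof has two parts. Lemma 6 uses $c$ to move the state from $x^{j-1}$ to $x^j$. Section 3.2 joins these moves into a cycle that can be repeated forever.

### 3.1 Steering through the trigger

Choose $r\in(0,1/4]$ so small that each $u_j$ is more than $6r$ away from both $u$ and $d_*^\top x^{j-1}$. Require also that all entries of $D^\top x^j$ exceed $3r$ in magnitude when $\pi_j>0$.

Take $\alpha$ and $T_0$ from Lemma 10, valid for the pair $(F,\bar x)$ and all pairs $(F^\circ,x^j)$. Since $\bar y\ne0$, we may assume $\alpha\le\min\{1,\|D^\top\bar y\|/4\}$. Put

$$
W=\sum_eK_e,\qquad v=\|\bar y\|+2+W\sqrt{u+100},\qquad\Delta=\sigma u/2.
$$

Choose $\tau_0>0$ with $20v\tau_0\le r$ and $W\sqrt{40v\tau_0}\le\alpha/3$.

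Fix a smooth function $\chi$ on $[0,1]$ that rises from $0$ to $1$, satisfies $0\le\chi'\le2$, and has all derivatives zero at the endpoints. A *step* changes $c$ by $\pm\Delta$ over time $\tau_0$, with profile $\chi$. A *sweep* is five steps in one direction, downward if it starts at $c>0$ and upward otherwise.

**Lemma 6.** Let $\sigma u\ge120$, $\tilde\delta\le1$ and $\tilde\gamma(\|\bar x\|+50)\le\alpha/3$. Suppose that $\|y-\bar y\|\le\alpha/3$ throughout, and that initially

$$
\|x-x^{j-1}\|\le2r,\qquad\|\hat w-D^\top\bar x\|\le100,\qquad|c|\le5\Delta.\tag{5}
$$

For every $t_j\ge0$ there is a sequence of steps, of duration between $t_j$ and $t_j+2T_0+16\tau_0$, such that:

1. $\|x-\bar x\|\le35$ and $|c|\le5\Delta$ throughout;
2. at the end, $\|x-x^j\|\le r$ and $\|\hat w-D^\top\bar x\|\le70$;
3. if $\pi_j>0$, then $DK\operatorname{sign}\hat w=S_j$ during the last $t_j$ time units.

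*Proof.* We argue while $\|x-\bar x\|\le50$. The bound $35$ obtained below shows that this region is never left. Within it, $\|\hat w-D^\top\bar x\|\le100$ and $\|\dot x\|\le v$.

If an edge has no event during an interval, then $x_l+c$ changes by at most twice its threshold at each endpoint. For $e\ne*$ and one step, condition i) would then give

$$
\sigma u/2-1\le2+2\sigma(u/8+100)\le2+3\sigma u/8.
$$

For edge $*$ and one sweep, it would give $5\sigma u/2-1\le2+17\sigma u/8$. Both inequalities contradict $\sigma u\ge120$. Thus every $e\ne*$ has an event in every step, and $*$ has one in every sweep.

*Capturing the sample.* Perform consecutive sweeps. During the first, $\|x-x^{j-1}\|\le3r$, so $w_*$ does not reach $u_j$. Afterwards all samples are at most $10\tau_0$ old, so $\|\hat w-w\|\le20v\tau_0$. Since $|\lceil a\rfloor^{1/2}-\lceil a'\rfloor^{1/2}|\le\sqrt{2|a-a'|}$, we obtain

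$$
\dot x=F(\bar x)-F(x)+\psi,\qquad\|\psi\|\le\alpha.
$$

By Lemma 10, $\|x-\bar x\|\le11+4r\le12$, and after a further time $T_0$ we would have $|w_*-u|\le2r$. By iii), $w_*$ takes the value $u_j$ before then.

Stop sweeping at the end of the first step that contains an event of $*$ and ends after this crossing. This takes at most $10\tau_0$ from the crossing. Hence the last sample satisfies $|\hat w_*-u_j|\le20v\tau_0$.

*Holding the sample.* Now retrace the last step back and forth for time $T_0+t_j$, rounded up to a multiple of $\tau_0$. All edges $e\ne*$ continue to be refreshed. As long as $*$ has no event,

$$
\dot x=F^\circ(x^j)-F^\circ(x)+\psi,\qquad\|\psi\|\le\alpha.
$$

Initially $\|x-x^j\|\le23$. Lemma 10 gives $\|x-x^j\|\le24$, and hence $\|x-\bar x\|\le35$.

Since the last event of $*$, each $x_l$ has changed by at most $12+35$, and $c$ by at most $\Delta$. However,

$$
47+\sigma u/2<15\sigma u/16\le\sigma(u-100)\le\sigma\hat w_*.
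$$

Therefore $*$ has no event in this phase.

During the last $t_j$ time units, Lemma 10 gives $\|x-x^j\|\le r$. Thus $|\hat w_e-d_e^\top x^j|\le3r$ for $e\ne*$, while $\hat w_*$ and $d_*^\top x^j$ are both positive. This proves item 3. Every edge has been sampled at a time when $\|x-\bar x\|\le35$, which completes item 2. The rule for the direction of sweeps keeps $|c|\le5\Delta$. ∎

### 3.2 Proof of Proposition 5

Put $T_1=p(2T_0+16\tau_0)$ and $A=WT_1+1+\|\bar y\|$. Call a state *ready* if it satisfies (5) with $j=1$ and if $\zeta=y-\bar y$ satisfies $\|\zeta\|\le\varepsilon A$. The state $x=x^p$, $y=\bar y$, $c=0$, with all edges just sampled, is ready.

A *cycle* starts from a ready state and applies Lemma 6 for $j=1,\dots,p$. Measure time from its start, and choose $t_j$ and $g$ as follows.

- In case (A), let $T=2A\sqrt N(1+k_1)$ and $t_j=\pi_jT$. Let $g(t)=-\chi'(t/T)\zeta/(\varepsilon T)$ on $[0,T]$, and $g=0$ afterwards. Then $\|g\|\le2A/T\le1/(k_1\sqrt N)$.
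- In case (B), let $g=0$ and $t_j=\pi_jT+\xi_j$, where $\sum_j\xi_jS_j=\zeta/\varepsilon$ and $|\xi_j|\le\pi_jT$. By the spanning hypothesis, this is possible with $T$ depending only on the pump.

In both cases the cycle lasts at most $T_2=2T+T_1$, and

$$
\zeta+\varepsilon\int g\,dt-\varepsilon\sum_jt_jS_j=0.\tag{6}
$$

Choose $\varepsilon_0$, depending only on the pump, so that the respective hypothesis implies

$$
\varepsilon(A+WT_2+1)\le\alpha/3,\qquad2\varepsilon(\|x^p\|+u)\le r.\tag{7}
$$

Suppose that $\tilde\delta\le1$, and that $\tilde\gamma$ satisfies both the bound in Lemma 6 and $\tilde\gamma T_2(\|\bar y\|+1)\le\varepsilon$. Integrating (3) and using (7) gives $\|y-\bar y\|\le\alpha/3$ on $[0,T_2]$, whatever the events are. Lemma 6 therefore applies throughout the cycle.

The time not covered by item 3 of that lemma is at most $T_1$. By (6), the cycle ends with

$$
\|y-\bar y\|\le\varepsilon(WT_1+1),\qquad\|x-x^p\|\le r,\qquad\|\hat w-D^\top\bar x\|\le70.\tag{8}
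$$

The state is thus ready again. During the cycle, (4) gives

$$
E_0\ge L\Lambda^2(u-70),\qquad E_1\ge k_0L\Lambda\|D^\top\bar y\|/2.\tag{9}
$$

For (a), fix $\Lambda$ small enough for the conditions on $\tilde\gamma$, and repeat the cycle forever. Then (9) holds at all times, for each $\delta\le L\Lambda^2$.

For (b), start with $\Lambda^2\ge\delta/L$ and multiply $\Lambda$ by $1+\varepsilon$ after each cycle. This changes only the normalization. It divides $y$ by $1+\varepsilon$, and divides $x,\hat w,c,\tilde\delta$ by $(1+\varepsilon)^2$. By (7), (8) and the definition of $A$, the renormalized state is ready. The cycles cover $[0,\infty)$ and $\Lambda\to\infty$, so (9) gives divergence.

In both cases the steps join smoothly and $g$ is continuous. The construction therefore defines signals satisfying Assumption 1. ∎

## 4. Proof of the Main Results

We now build a pump. It rests on a Condorcet cycle: along a path that climbs overall, each edge can descend in two out of three configurations. The averaged sign term then flows uphill. A Wheatstone bridge, acting as a rectifier, produces the three configurations from the single held edge.

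### 4.1 The graph

Let $n\ge2^{10}$ be a power of two. Put $n_{-1}=n$, $n_0=n/16$ and $n_i=\max\{1,n_{i-1}^2/n\}$, stopping at the first $n_H=1$. Then $1\le H\le\log_2\log_2n$.

The *rank* of $j\in\{1,\dots,n\}$ is the least $i\ge0$ such that $n_i$ divides $j$. Joining each $j$ of rank $i$ to $j-n_i$, by an edge of rank $i$, gives a tree rooted at $0$. This is a mixed-radix version of the tree of Fenwick (1994).

For $i\ge1$, the path from $j$ to $0$ visits the largest multiple of $n_{i-1}$ not exceeding $j$. From there on it visits only multiples of $n_{i-1}$. Consequently, for every $i\ge0$, a path to the root has at most $n_{i-1}/n_i$ edges of rank $i$. Also, the subtree cut off by such an edge has at most $n_{i-1}$ nodes. Edges of equal rank span non-overlapping intervals.

The *main nodes* of $\mathcal G_n$ are a node $o$ and the pairs $(j,a)$ with $0\le j\le n$ and $a\in\{0,1,2\}$. Order them as

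$$
o\prec(0,0)\prec(0,1)\prec(0,2)\prec(1,0)\prec\dots\prec(n,2).
$$

A *string* is a consistently oriented path between two main nodes whose interior nodes are new. Let $M$ be a large absolute integer. The graph has four kinds of components.

1. Three trees, with edges $(j,a)\to(j-n_i,a)$, where $i$ is the rank of $j$.
2. The edge $*$, oriented $(n,1)\to o$.
3. Four *bridge strings* of length $M^2n$:
$$
B_1:(2,2)\to(1,1),\quad B_2:(1,1)\to(0,0),\quad B_3:(2,2)\to o,\quad B_4:o\to(0,0).
$$
4. *Return strings* of length $\ell=M^4H^2n^3$, each running from a main node to its successor.

To fix the number of return strings, assign load $J_e=3$ to the tree edges and to $*$, and load $J_e=1$ to all string edges. For each gap between consecutive main nodes, count the net load that components 1–3 carry backward across it. Place that many return strings in the gap.

The first gap receives $3+1-1=3$ strings. Every other gap receives between $3$ and $9H+14$. The net load across every gap is now zero, so

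$$
DJ=0.\tag{10}
$$

The number of edges is $O(nH\ell)=O(n^4H^3)$.

### 4.2 Three equilibria

Take $K=I$. The *drop* of an edge or string is the value of $x$ at its start minus the value at its end. The *flow* on an edge $e$ is $\lceil d_e^\top x\rfloor^{1/2}$.

Assign the value $1$ to $o$ and the value $2j-a$ to $(j,a)$. Interpolate linearly along strings, and subtract the mean to obtain $\bar x$. Then $u=2n-2$, and Assumption 2 i) holds.

Put $\varphi=4/(M\sqrt n)$. For $|\theta|\le\varphi$, define

$$
u(\theta)=(\sqrt{2n-2}+\theta)^2,\qquad x(\theta)=X(u(\theta)),\qquad\omega(\theta)=u-d_*^\top x(\theta).
$$

Thus $x(0)=\bar x$ and

$$
F^\circ(x(\theta))-F^\circ(\bar x)=-\theta d_*.\tag{11}
$$

By strict monotonicity of $F^\circ$, the function $\omega$ is increasing. Lemma 9 ii) shows that the flow on each $e\ne*$ changes by at most $|\theta|$. It also shows that the largest and smallest entries of $x(\theta)-\bar x$ differ by $|\omega(\theta)|$. Since $\bar y$ vanishes at interior nodes, the flow is constant along every string.

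**Lemma 7.** If $M$ is sufficiently large, then $|\omega(\theta)|<1$ for $|\theta|\le\varphi/100$, and $|\omega(\theta)|\ge1/250$ for $\varphi/100\le|\theta|\le\varphi$. Moreover, the drops are as follows, up to errors $O(1/M)$ that are uniform in $n$.

| Component | $\theta=0$ | $\theta=\varphi$ | $\theta=-\varphi$ |
|---|---|---|---|
| Tree edge of rank $i$ | $2n_i$ | $2n_i$ | $2n_i$ |
| Edge $*$ | $u$ | $u-10$ | $u+10$ |
| $B_1$, $B_4$, return strings from $o$ | $1$ | $9$ | $-1$ |
| $B_2$, $B_3$ | $1$ | $-1$ | $9$ |
| Return strings from $(j,0)$ | $1$ | $3$ | $-7$ |
| Return strings from $(j,1)$ | $1$ | $-7$ | $3$ |
| Return strings from $(j,2)$ | $-4$ | $2$ | $2$ |

*Proof.* In this proof, implied constants are independent of $n$ and $M$. Let $b_k$ be $M\sqrt n$ times the flow on $B_k$. The drop of $B_k$ is $\lceil b_k\rfloor^2$, and $|b_k-1|\le M\sqrt n\,|\theta|\le4$. On a tree edge of rank $i$, a flow change $t$ with $|t|\le\varphi\le1$ changes the drop by at most

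$$
4|t|\sqrt{n_i}\le16/M.\tag{12}
$$

*Bounds on $\omega$.* The node $(n,1)$ is joined to $o$ by 17 tree edges followed by $B_2$ and $B_4$. Hence $|\omega|\le48+O(1/M)$ in general, and $|\omega|\le0.17+O(1/M)$ when $|\theta|\le\varphi/100$.

For the lower bound, consider the five strings incident to $o$. Each has drop $1$ at $\theta=0$ and length at least $M^2n$. Since $|\lceil1+t\rfloor^{1/2}-1|\le2|t|$, equation (11) at $o$ gives $|\theta|\le10|\omega|/(M\sqrt n)$. This is the stated lower bound.

*The trees move almost rigidly.* Since $\omega=O(1)$, every return string has flow $O(\ell^{-1/2})$. The return strings at one main node therefore carry a total flow of

$$
O(H\ell^{-1/2})=O(M^{-2}n^{-3/2}).\tag{13}
$$

At most 19 tree edges lie on the root paths of $(1,1)$, $(2,2)$ and $(n,1)$. By (12), their drops change by $O(1/M)$ in total.

For any other tree edge of rank $i$, sum (11) over its subtree. By (13), its flow changes by $O(n_{i-1}M^{-2}n^{-3/2})$. Along any root path, these edges therefore change the drop by at most

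$$
O(M^{-2}n^{-3/2})\sum_{i=0}^H\frac{n_{i-1}^2}{\sqrt{n_i}}=O(M^{-2}).
$$

Indeed, the term $i=0$ is $4n^{3/2}$. Each later term is at most $n_{i-1}\sqrt n$, and $\sum_{i\ge0}n_i\le n$. Thus $x(\theta)-\bar x$ is constant on each tree, up to $O(1/M)$.

*The bridge.* Sum (11) over tree 2, sum it over tree 0, and evaluate it at $o$. With (13), this gives

$$
b_1+b_3=2+O(1/M),\quad b_2+b_4=2+O(1/M),\quad b_4-b_3=M\sqrt n\,\theta+O(1/M).
$$

In particular, $b_1-b_4=b_2-b_3+O(1/M)$. The two routes from $(2,2)$ to $(0,0)$ have the same drop, so

$$
\lceil b_1\rfloor^2-\lceil b_4\rfloor^2=-\big(\lceil b_2\rfloor^2-\lceil b_3\rfloor^2\big).
$$

Hence $b_1-b_4$ and $b_2-b_3$ cannot have the same strict sign, and both are $O(1/M)$. Up to this error, $(b_1,b_2,b_3,b_4)$ equals $(3,-1,-1,3)$ at $\theta=\varphi$ and $(-1,3,3,-1)$ at $\theta=-\varphi$.

Relative to tree 1, the displacements of tree 0, tree 2 and $o$ are therefore $(2,8,10)$ at $\theta=\varphi$ and $(-8,-2,-10)$ at $\theta=-\varphi$. The table follows. ∎

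### 4.3 Proof of Theorem 1

Fix $M>4000$ so that Lemma 7 holds with errors below $1/2$. Let $\Theta=\{\theta:\varphi/100\le|\theta|\le\varphi\}$. Since $x(\theta)-\bar x$ has mean zero,

$$
\|x(\theta)-\bar x\|\le|\omega(\theta)|<11\qquad\text{for }|\theta|\le\varphi.\tag{14}
$$

Moreover, $|u(\theta')-u|\le4\sqrt n\,\varphi=16/M<1/250$. Lemma 7 therefore gives

$$
u(\theta')\text{ lies strictly between }u\text{ and }d_*^\top x(\theta)\qquad\text{for }\theta,\theta'\in\Theta,\ \theta\theta'<0.\tag{15}
$$

Take the list $u_j=u(\theta_j)$ with $(\theta_j)=(\varphi/100,-\varphi,\varphi,-\varphi)$, and let $\pi=(1/3,1/3,1/3,0)$. Conditions ii) and iii) follow from (14) and (15).

At $\theta=0$, all drops in the table have magnitude at least $1$. The signs are thus unchanged for $|\theta|\le\varphi/100$. By the table, the first three sign vectors of the list have no zero entry and sum to $J$. Equation (10) now gives iv).

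Finally, $\sigma\ge64/n$ implies $\sigma u>120$. Proposition 5(A) applies with $C_n=\varepsilon_0^{-1/2}$. ∎

### 4.4 Proof of Theorem 2

Choose $n$ with $\sigma\ge64/n$. We perturb the pump on $\mathcal G_n$ until case (B) applies, and then remove the weights.

Keep the numbers $u(\theta)$ fixed, and regard $\bar y$ and $K$ as parameters. By Lemma 9 i), $\bar x$ and $x(\theta)$ depend continuously on $(\bar y,K,\theta)$. By compactness, condition i), the inequality $\sigma u>120$, (14) and (15) persist under small perturbations. So do the sign vectors at $\theta=\pm\varphi$ and at $|\theta|\le\varphi/100$.

*A generic choice of $\bar y$.* Keep $K=I$. The sign patterns of $D^\top x$ divide $\mathcal X$ into finitely many relatively open cones, and $F^\circ$ is smooth on each. A cone has dimension at most $N-2$ if one entry vanishes, and at most $N-3$ if two do.

Now $\bar y=F^\circ(x(\theta))+\sqrt{u(\theta)}\,d_*$ lies in a space of dimension $N-1$, in which smooth images of lower-dimensional sets are null. Almost every $\bar y$ therefore has two properties:

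- for every $\theta$, at most one entry of $D^\top x(\theta)$ vanishes;
- for every rational $\theta$, no entry vanishes.

Fix such a $\bar y$ close to the original one.

For a string edge $e$, the function $d_e^\top x(\theta)$ takes both signs on $[-\varphi,\varphi]$ and is nonzero on a dense set. The closures of its positive and negative sets must therefore meet. A common point is a zero of this function, so it lies in the interior of $\Theta$, and no other entry vanishes there. Nearby we find two points of $\Theta$ whose sign vectors have no zero entry and differ only at $e$.

*Balancing.* Collect these pairs for all string edges, together with $\varphi/100$ and $\pm\varphi$. Give the collected points positive rational probabilities, with the last three close to $1/3$. The mean sign vector $h$ is then close to $J/3$.

Put $K_e=J_e/(3h_e)$. These weights are rational. We can make them so close to $1$ that $1/2<K_e<2$ and all the finitely many sign vectors persist. Then $DKh=DJ/3=0$, which is condition iv).

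Arrange the points in a cyclic list of alternating signs, inserting copies of $\pm\varphi$ with probability zero where needed. This is a pump. Differences of its vectors $S_j$ with $\pi_j>0$ include $2K_ed_e$ for every string edge $e$. The strings form a connected spanning subgraph, so these vectors span $\mathcal X$. Let $\varepsilon_0$ be given by Proposition 5(B).

*Removing the weights.* Choose an integer $Q\ge\max\{4,1/(\kappa\varepsilon_0)\}$ such that all $QK_e$ are integers. Replace each node $i$ by copies $i_z$, with $z\in\mathbb Z_{2Q}$. For each edge $e:i\to j$, join $i_z$ to $j_{z+z'}$ for $0\le z'<QK_e$. The resulting graph is simple, and it is connected because $QK_e\ge2$.

If all copies of a node have the same signal and initial state, they remain equal, and all copies of an edge have the same events. They follow the weighted protocol with gains $Qk_0$ and $Qk_1$. For these gains,

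$$
\varepsilon=\frac{k_1}{Qk_0^2}\le\frac1{Q\kappa}\le\varepsilon_0.
$$

Proposition 5(B) completes the proof. ∎

## 5. Admissible Thresholds

To prove Theorem 3, we use the conjugate potential of Aldana-López et al. (2026) inside a composite Lyapunov function of singular perturbation type (Saberi and Khalil, 1984). The key estimate shows that an edge with the wrong sign must dissipate, while a sampling error supplies only an amount quadratic in $\sigma$.

**Lemma 8.** Let $0<\sigma<1/2$, and let real numbers $w,f,\hat f$ satisfy $|w-\lceil\hat f\rfloor^2|\le2\tilde\delta+2\sigma\hat f^2$. Then

$$
(w-\lceil f\rfloor^2)(\hat f-f)\ge\Big(\mathbf 1_{\{f\hat f\le0\}}-\frac\nu2\Big)|f|^3+(1-2\sigma)(|\hat f|-|f|)_+^3-2\tilde\delta|\hat f-f|.
$$

*Proof.* The left side is at least $Z-2\tilde\delta|\hat f-f|$, where

$$
Z=|\hat f-f|\,\big(|\lceil\hat f\rfloor^2-\lceil f\rfloor^2|-2\sigma\hat f^2\big).
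$$

Write $a=|\hat f|$ and $b=|f|$. If $f\hat f\le0$, then $Z=(a+b)((1-2\sigma)a^2+b^2)\ge(1-2\sigma)a^3+b^3$.

Otherwise $Z=(a+b)t^2-2\sigma a^2t$, with $t=|a-b|$. If $a\le b$, minimizing over $t$ gives $Z\ge-\sigma^2a^4/(a+b)\ge-\nu b^3/2$. If $a>b$, then

$$
Z=(1-2\sigma)(2b+t)t^2-2\sigma b^2t\ge(1-2\sigma)t^3-\nu b^3/2.\qquad∎
$$

### 5.1 Proof of Theorem 3

Take $K=I$ and $\Lambda=1$. Let $U(x)=\frac23\sum_e|d_e^\top x|^{3/2}$ on $\mathcal X$, so that $F=\nabla U$, and let $U^*$ be its convex conjugate. Define

$$
q=F^{-1}(y)=\nabla U^*(y),\quad z=x-q,\quad f=\lceil D^\top q\rfloor^{1/2},\quad\hat f=\lceil\hat w\rfloor^{1/2},\quad\rho=\|f\|_3.
$$

Then $y=Df$ and $U^*(y)=\rho^3/3$. Let $\mathcal W=\{e:f_e\hat f_e\le0\}$ and $R=\rho+\|\hat f\|_3$. Below, $C$ and $C'$ denote positive constants independent of $k_0$, $\delta$, the signals and the initial condition.

*The fast error.* By homogeneity, $e^{2\tilde\gamma t}q=F^{-1}(e^{\tilde\gamma t}y)$. Lemma 9 iii) and (3) show that $q$ is locally Lipschitz in time, with

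$$
\dot q=-2\tilde\gamma q+\psi,\qquad\|\psi\|_2\le C\varepsilon\rho
$$

almost everywhere. Hence $\dot z=D(f-\hat f)-\tilde\gamma z+\tilde\gamma q-\psi$. Rule (2) gives the hypothesis of Lemma 8 on every edge. Therefore

$$
\begin{aligned}
\frac d{dt}\frac{\|z\|_2^2}2\le{}&\frac\nu2\rho^3-\sum_{\mathcal W}|f_e|^3-(1-2\sigma)\sum_e(|\hat f_e|-|f_e|)_+^3\\
&+C\tilde\delta R+C\varepsilon R\|z\|_2+\frac{\tilde\gamma}4\|q\|_2^2.
\end{aligned}\tag{16}
$$

*The slow error.* On a general graph, take $\Phi=\rho^4/4$, whose gradient in $y$ is $\rho q$. Since $\|g\|_2\le1/k_1$, we have $q^\top g\le\vartheta\sum_ef_e^2$. Also $\sum_ef_e^2\ge\rho^2$. Thus

$$
\dot\Phi\le-\varepsilon\Big((1-\vartheta)\rho^3-2\rho\sum_{\mathcal W}f_e^2\Big)-4\tilde\gamma\Phi.
$$

Apply Young's inequality

$$
2\rho f_e^2\le\beta|f_e|^3+\frac{32\rho^3}{27\beta^2},\qquad\text{with }\beta=\frac43\Big(\frac{2m}\nu\Big)^{1/3}.
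$$

This choice gives $\beta\nu/2+32m/(27\beta^2)=(2m\nu^2)^{1/3}$. With $\mu=1-\vartheta-(2m\nu^2)^{1/3}>0$, we obtain

$$
\dot\Phi\le-\varepsilon\Big(\mu+\frac{\beta\nu}2\Big)\rho^3+\varepsilon\beta\sum_{\mathcal W}|f_e|^3-4\tilde\gamma\Phi.\tag{17}
$$

On a tree, take $\Phi=\sum_ef_e^4/4$ instead. There $D:\mathbb R^m\to\mathcal X$ is invertible, so $\dot f=-\varepsilon(\operatorname{sign}\hat f-D^{-1}g)-\tilde\gamma f$, with $\|D^{-1}g\|\le\vartheta$. This gives (17) directly, with $\beta=2$ and $\mu=1-\vartheta-\nu>0$.

*Combining the estimates.* Let $V=\Phi+\varepsilon\beta\|z\|_2^2/2$. The sums over $\mathcal W$ in (16) and (17) cancel. Since $\|q\|_2^2\le C\Phi$, the terms in $\tilde\gamma$ have a nonpositive sum for small $\varepsilon$. Furthermore,

$$
R^3\le C\Big(\rho^3+\sum_e(|\hat f_e|-|f_e|)_+^3\Big),\qquad\|z\|_2\le C(R^2+\tilde\delta).
$$

For all sufficiently small $\varepsilon$, it follows that

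$$
\dot V\le-\varepsilon R\,(R^2/C-C\tilde\delta),\qquad V\le C(R^4+\tilde\delta^2).
$$

Hence $\dot V\le-\varepsilon V^{3/4}/C'$ whenever $V\ge C'\tilde\delta^2$. Every solution therefore enters the set $V\le C'\tilde\delta^2$ and stays there.

In this set $x=O(\delta)$, while $y$ and $\hat f$ are $O(\sqrt\delta)$, with constants that now depend on the gains. The first equation of (3) then also gives $\limsup\tilde\gamma\|x\|=O(\sqrt\delta)$. Accuracy follows from (4). ∎

### 5.2 Proof of Corollary 4

Taking $k_1$ large makes $\vartheta$ arbitrarily small. For trees, $\nu<1$ is equivalent to $\sigma<\sqrt2-1$. For $\sigma=1/(2+(2m)^{1/4})$, we have $2m\nu^2=(1-2\sigma)^2<1$. Theorem 3 gives both lower bounds.

For the upper bound, choose the largest power of two $n$ for which the edge bound of Theorem 1 is at most $m$. Then $n$ is at least a constant times $m^{1/4}(\log\log m)^{-3/4}$, and $\sigma^*(\mathcal G_n)\le64/n$. ∎

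## 6. Discussion

Section 5.1 of Aldana-López et al. (2026) states the condition $\sigma\le\min\{1/4,\tfrac12(1+\varrho^2)^{-1}\}$, where $\varrho=c\underline v/c_\psi$ is a ratio of their Lyapunov constants. On a fixed graph, their $c_\psi$ is proportional to $k_0$ and their $c$ is $O(k_1/k_0)$. Hence $\varrho=O(k_1/k_0^2)$. As printed, the condition admits $\sigma=1/4$ on every graph at large $k_0$, which Theorem 1 rules out.

The ratio appears to have been inverted, since their proof needs $2\sigma/(1-2\sigma)<\varrho^2$. With this correction, it covers only $\sigma=O(k_1^2/k_0^4)$. Their statement that some appropriate $\sigma$ exists is unaffected. Theorem 3 replaces this range by one independent of large $k_0$, and Theorem 1 limits any further improvement in terms of $m$ in that regime.

The obstruction comes from the nonlinear couplings. Consider the linear analogue $\dot x=y-D\hat w$, $\dot y=-\varepsilon D\hat w$, with $|w_e-\hat w_e|\le2\sigma|\hat w_e|$ and $\sigma<1/2$. Then $w^\top\hat w\ge\|w\|_2^2/2$, and

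$$
\frac d{dt}\,\frac{\varepsilon^2\|x\|_2^2+\|y-\varepsilon x\|_2^2}2=-\varepsilon\|y-\varepsilon x\|_2^2+\varepsilon^3\|x\|_2^2-\varepsilon^2w^\top\hat w.
$$

This is negative definite on every graph once $\varepsilon<\lambda_{\mathcal G}/2$.

The results have limits. The counterexamples are very large, and their signals are adversarial and depend on $\delta$. In case (a), however, $\bar s$ and each of its derivatives are bounded independently of $\delta$. Theorem 1 needs $k_0\ge C_n(1+k_1)$, and Theorem 2 gives no size bound. Neither excludes that a given graph tolerates a larger $\sigma$ when $k_0^2/k_1$ is small enough.

## 7. Numerical Example

Aldana-López et al. (2026) simulate a ring of five agents with $k_1=13$ and $\sigma=0.15$. For this ring, $m=5$ and $\lambda_{\mathcal G}=2-2\cos(2\pi/5)$, so $\vartheta<0.066$. Doubling the threshold to $\sigma=0.3$ gives $\nu=0.225$ and

$$
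(2m\nu^2)^{1/3}+\vartheta<0.80+0.066<1.
$$

Theorem 3 thus guarantees accuracy at $\sigma=0.3$ for all sufficiently large $k_0$. It does not certify the particular value $k_0=4$ used in that simulation.

## 8. Conclusions

At high gain, the worst-case relative threshold of the event-triggered distributed differentiator is $m^{-1/4}$, up to a factor $O((\log\log m)^{3/4})$. The decay requires cycles, since all trees admit a common positive threshold. No fixed choice of gains and positive relative threshold works on all graphs, even for identical signals. Closing the doubly logarithmic gap and finding the best threshold at low gain remain open.

## Appendix. Auxiliary Results

Let $\Psi(x)=DK\lceil D^\top x\rfloor^{1/2}$ on a connected graph with positive weights. The first two items below are standard facts about monotone resistive networks; see Minty (1960) for the general theory.

**Lemma 9.**

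- **i)** $\Psi$ is a strictly monotone bijection of $\mathcal X$, and $\Psi^{-1}(y)$ is continuous in $(y,K)$.
- **ii)** Let $K=I$. Suppose that $\Psi(x')-\Psi(x)$ equals $\theta\ge0$ at node $i$, equals $-\theta$ at node $j$, and vanishes elsewhere. Then every edge flow changes by at most $\theta$, and $x'-x$ is maximal at $i$ and minimal at $j$.
- **iii)** Let $K=I$, and let $f,f'$ be the flows of $x,x'\in\mathcal X$. Then
$$\lambda_{\mathcal G}\|x-x'\|_2\le(\|f\|+\|f'\|)\,\|\Psi(x)-\Psi(x')\|_2.$$

*Proof.* For i), $\Psi$ is the gradient of $\frac23\sum_eK_e|d_e^\top x|^{3/2}$, which is strictly convex and superlinear on $\mathcal X$. The solution of $\Psi(x)=y$ is therefore unique and locally bounded in $(y,K)$, which gives continuity.

For ii), take any nonempty proper superlevel set of $x'-x$. The outward flow increases strictly on every edge leaving it. The total increase belongs to $\{-\theta,0,\theta\}$, so it equals $\theta$. Thus the set contains $i$ but not $j$, and each of these flows changes by at most $\theta$. Every edge whose flow changes leaves such a set.

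For iii), use $|\lceil f_e\rfloor^2-\lceil f_e'\rfloor^2|\le(|f_e|+|f_e'|)\,|f_e-f_e'|$ to obtain

$$
\lambda_{\mathcal G}\|x-x'\|_2^2\le\|D^\top(x-x')\|_2^2\le(\|f\|+\|f'\|)\,(x-x')^\top(\Psi(x)-\Psi(x')).
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 10.** Given $x^\infty\in\mathcal X$ and $r\in(0,1]$, there are $\alpha,T_0>0$ with the following property. Let $x(t)\in\mathcal X$ solve $\dot x=\Psi(x^\infty)-\Psi(x)+\psi$, with $\|\psi\|\le\alpha$ and $\|x(0)-x^\infty\|\le23$. Then $\|x(t)-x^\infty\|\le\|x(0)-x^\infty\|+r$ for all $t\ge0$, and $\|x(t)-x^\infty\|\le r$ for $t\ge T_0$.

*Proof.* Put $z=x-x^\infty$. By strict monotonicity and compactness, $z^\top(\Psi(x)-\Psi(x^\infty))\ge2a$ for some $a>0$ whenever $r\le\|z\|_2\le24\sqrt N$. For small $\alpha$, the function $\|z\|_2^2/2$ decreases at rate at least $a$ there. Hence $z$ enters the ball $\|z\|_2\le r$ by time $T_0=24^2N/(2a)$ and remains in it.

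At a node $i$ where $z_i$ is maximal, $\Psi_i(x)\ge\Psi_i(x^\infty)$. The reverse inequality holds where $z_i$ is minimal. Thus $\|z\|$ grows at rate at most $\alpha$, and it suffices to require also that $\alpha T_0\le r$. ∎
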